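# An o(1/k) last-iterate rate without nonexpansiveness: inertial Peaceman–Rachford splitting with SQP regularization and proximal extragradient methods on semialgebraic problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study methods for solvable finite-dimensional monotone inclusions through a single one-step inequality. It is satisfied by the inertial Peaceman–Rachford splitting method (PRSM) with square quadratic proximal (SQP) regularization, for inertial parameters that vary arbitrarily below an explicit bound and keep the extrapolated point positive. It is also satisfied by every hybrid proximal extragradient method whose step sizes are bounded above and away from zero. The steps need not come from a nonexpansive map, or from any fixed map. We prove that, if the operator is definable in an o-minimal structure, then every sequence satisfying the inequality has finite length and last-iterate residual $O(k^{-1+\delta})$ for each $\delta>0$. If the operator is semialgebraic, the residual is $O(k^{-1-\eta})$ for some $\eta>0$. For the PRSM on semialgebraic programs, the constraint violation and the objective error of the last iterate are therefore $o(1/k)$. The constants depend on the problem.

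**Keywords.** Peaceman–Rachford splitting method; Square quadratic proximal method; Hybrid proximal extragradient method; Last-iterate convergence; O-minimal structure.

## 1. Introduction

Our starting point is the separable convex program

$$\min\{\theta_1(x)+\theta_2(y)\mid Ax+By=b,\ x\in\mathbb R^{n_1}_+,\ y\in\mathbb R^{n_2}_+\},\tag{1.1}$$

where $\theta_i:\mathbb R^{n_i}_+\to\mathbb R$ are closed convex functions, $A\in\mathbb R^{l\times n_1}$, $B\in\mathbb R^{l\times n_2}$ and $b\in\mathbb R^l$.

He *et al.* [1] introduced the strictly contractive PRSM for problems of this kind. Li and Yuan [2] kept its iterates positive by means of an interior kernel of Auslender, Teboulle and Ben-Tiba [3]. Bnouhachem and Qin [4] used the SQP kernel and added variable inertia. Under a summability assumption on the iterates, they stated the rate $o(1/\sqrt k)$ for the best of the first $k$ iterates.

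The same exponent occurs throughout the subject. Davis and Yin [5] proved the last-iterate residual rate $o(1/\sqrt k)$ for averaged maps and showed that it is tight in Hilbert space. For a prescribed number of iterations, the order $1/\sqrt k$ is also tight in finite dimension [6]. The hybrid proximal extragradient (HPE) method of Solodov and Svaiter [7] allows relative errors and variable steps. For it, Monteiro and Svaiter [8] obtained $O(1/\sqrt k)$ for the best iterate and $O(1/k)$ for the ergodic mean. Last-iterate bounds of order $1/\sqrt k$ are known for particular schemes, such as the extragradient method with a constant step [9]. The order $1/k$ can be reached by changing the algorithm, for instance by anchoring [10].

Borwein, Li and Tam [11] showed that an averaged iteration with a Hölder error bound of exponent $\nu$ converges at the rate $O(k^{-\nu/(2(1-\nu))})$, and applied this to semialgebraic problems; see [12] for more general error bounds. For descent methods there is a much more flexible theory. Attouch, Bolte and Svaiter [13] derived finite length on tame problems from a few inequalities, regardless of how the iterates are produced. Their argument requires an objective that decreases and has the Kurdyka–Łojasiewicz property, and a general monotone inclusion provides no such objective.

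In this paper, we prove a theorem of this type for a maximal monotone operator $T$ on $\mathbb R^n$ with a zero. Consider points $z^k,\tilde z^k$ and numbers $h_k>0$, $V_k\ge0$, and put

$$e_k^2=\|z^{k+1}-z^k\|^2+\|\tilde z^k-z^k\|^2+V_k .$$

We call the sequence *admissible* if there is $\sigma\in(0,1)$ such that, for all $k\geq 0$, $\sigma\le h_k\le1/\sigma$ and

$$\|z^{k+1}-p\|^2+V_{k+1}+\sigma e_k^2\le\|z^k-p\|^2+V_k+2h_k\langle f,p-\tilde z^k\rangle,\quad\forall (p,f)\in\operatorname{gph}T.\tag{1.2}$$

Inequalities of this form are the usual source of ergodic rates. Our main contribution is to show that, when $T$ is definable in an o-minimal structure, (1.2) alone also controls the last iterate:

- $\sum_k e_k<\infty$, and $e_k=O(k^{-1+\delta})$ for every $\delta>0$.
- Under a Hölder error bound with rational exponent $\nu\in(0,1)$, the iterates converge at the rate $O(k^{-\nu/(1-\nu)})$, and $e_k=O(k^{-1/(1-\nu)+\delta})$ for every $\delta>0$.
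- If $T$ is semialgebraic, then $e_k=O(k^{-1-\eta})$ for some $\eta>0$.

Only the problem has to be definable. The step sizes, inertial parameters and errors may be chosen adversarially within (1.2). The exponent $\nu/(1-\nu)$ is twice that of [11] and is sharp. It is familiar for minimization and under Hölderian growth conditions; see, e.g., [14, Section 8.4]. Since our constants depend on $T$, there is no conflict with [5, 6].

The main difficulty is that $e_k$ need not decrease, so its summability does not give a last-iterate rate. We show that a rapid increase of $e_k$ forces an almost undamped rotation of $T$ at a specific time scale, and that a definable operator has few such scales. The proof borrows the use of definable curves of worst points from Kurdyka [15], and the counting of deviations from straightness at dyadic scales from Jones [16]. The comparison of two monotone evolutions is a classical technique [17], and our inertial weights are those of Attouch and Cabot [18].

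## 2. Preliminaries

We write $|\cdot|$ for the standard Euclidean norm, and $\langle\cdot,\cdot\rangle$, $\|\cdot\|$ for the inner product and norm in which $T$ is maximal monotone. Closed balls are denoted by $\mathbb B(a,R)$ and total variation by $\operatorname{Var}$. A *dyadic* number is one of $1,2,4,\dots$. Put

$$Z=T^{-1}(0),\quad J=(I+T)^{-1},\quad G=I-J,\quad q(p,p')=\langle Gp-Gp',p-p'\rangle .$$

Then $Gp\in T(Jp)$, both $J$ and $G$ are nonexpansive, and

$$\|Gp-Gp'\|^2\le q(p,p')\le\|p-p'\|^2-\|Jp-Jp'\|^2.\tag{2.1}$$

An *orbit* is a sequence $p_j=J^jp_0$. Its *steps* $g_j=Gp_j=p_j-p_{j+1}$ have nonincreasing norms. Summing (2.1) gives

$$\sum_{j\ge0}q(p_j,p_{j+i})\le\|p_0-p_i\|^2\le i^2\|g_0\|^2.\tag{2.2}$$

### 2.1. The SQP regularization

For $\mu\in(0,1)$ and positive vectors $x,\bar x$, let

$$d_\phi(x,\bar x)=\tfrac14|x-\bar x|^2+\mu\sum_j\bar x_j\big(\sqrt{x_j}-\sqrt{\bar x_j}\big)^2 .$$

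The following lemma is the only result of [4] that we use.

**Lemma 2.1** ([4, Lemma 2.2]). *Let $\varphi:\mathbb R^m_+\to\mathbb R$ be closed and convex, let $\psi$ be a convex quadratic, and let $r>0$, $\bar x\in\mathbb R^m_{++}$. Then $\varphi+\psi+rd_\phi(\cdot,\bar x)$ has a unique minimizer $x^+$ in $\mathbb R^m_{++}$, and*

$$\varphi(x)-\varphi(x^+)+(x-x^+)^\top\Big(\nabla\psi(x^+)-\tfrac{1+\mu}2r(\bar x-x^+)\Big)\ge-\tfrac\mu2r|\bar x-x^+|^2,\quad\forall x\in\mathbb R^m_+ .$$

### 2.2. The optimality system

Let $u=(x,y)$, $w=(x,y,\lambda)$ and $\mathscr W=\mathbb R^{n_1}_+\times\mathbb R^{n_2}_+\times\mathbb R^l$. Put

$$\theta(u)=\theta_1(x)+\theta_2(y),\qquad F(w)=(-A^\top\lambda,\,-B^\top\lambda,\,Ax+By-b),$$

with $\theta=+\infty$ outside the orthant. For $\alpha,\gamma\in(0,1)$ and $\beta,r_1,r_2>0$, define the symmetric positive definite matrix $H$ by

$$w^\top Hw=\tfrac{1+\mu}2\big(r_1|x|^2+r_2|y|^2\big)+(1-\alpha)\beta|By|^2+\frac{|\lambda-\alpha\beta By|^2}{(\alpha+\gamma)\beta}.$$

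For problem (1.1), we take

$$\langle w,w'\rangle=w^\top Hw',\qquad T(w)=H^{-1}\big(\partial\theta(u)\times\{0\}+F(w)\big).\tag{2.3}$$

This operator is maximal monotone, and its zeros are the saddle points of the Lagrangian of (1.1).

### 2.3. Definable operators

Fix an o-minimal structure on the real field. A map or operator is *definable* if its graph belongs to the structure. Semialgebraic sets form one such structure, and a larger one contains the exponential function [19]. We use the following standard facts [20].

**(D1)** Sets described by first-order formulas in definable sets are definable. In particular, $G$ is definable if $T$ is, and (2.3) is definable if $\theta_1,\theta_2$ are.

**(D2)** From a definable family of nonempty sets one can choose elements that depend definably on the parameters.

**(D3)** For a definable family of real functions of one variable, there is an integer $D$ with the following property. The domain of each function splits into at most $D$ points and intervals, on each of which the function is continuous and monotone.

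In (D3), the variation of each function is thus at most $2D$ times its oscillation. For positive functions, the same holds for their logarithms.

**Lemma 2.2** ([21]). *Let $\varphi:\mathbb R^n\to\mathbb R_+$ be Lipschitz and definable, and let $U$ be a ball. There are $v_1>0$ and a continuous, strictly increasing function $\psi$ on $[0,v_1]$, of class $C^1$ on $(0,v_1)$ and with $\psi(0)=0$, such that*

$$\psi'(\varphi(p))\operatorname{dist}(0,\partial\varphi(p))\ge1\quad\text{whenever } p\in U,\ 0<\varphi(p)<v_1 .$$

*Here $\partial$ is the Clarke subdifferential.*

## 3. The method and its basic inequality

Let $\alpha,\gamma,\mu\in(0,1)$ and $\beta,r_1,r_2>0$, and put

$$\tau=\min\Big\{\frac{1-\mu}{1+\mu},\frac{1-\gamma}2\Big\},\qquad\rho=\frac{\tau}{1+3\tau}.$$

**Algorithm 3.1.**

*Step 0.* Choose $w^0=w^{-1}\in\mathbb R^{n_1}_{++}\times\mathbb R^{n_2}_{++}\times\mathbb R^l$ and set $k=0$.

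*Step 1.* Choose any $\rho_k\in[0,\rho]$ such that $\bar w^k=w^k+\rho_k(w^k-w^{k-1})$ has $\bar x^k>0$ and $\bar y^k>0$.

*Step 2.* Compute

$$\begin{aligned}
x^{k+1}&=\arg\min_{x>0}\big\{\theta_1(x)-(\bar\lambda^k)^\top Ax+\tfrac\beta2|Ax+B\bar y^k-b|^2+r_1d_\phi(x,\bar x^k)\big\},\\
\lambda^{k+\frac12}&=\bar\lambda^k-\alpha\beta(Ax^{k+1}+B\bar y^k-b),\\
y^{k+1}&=\arg\min_{y>0}\big\{\theta_2(y)-(\lambda^{k+\frac12})^\top By+\tfrac\beta2|Ax^{k+1}+By-b|^2+r_2d_\phi(y,\bar y^k)\big\},\\
\lambda^{k+1}&=\lambda^{k+\frac12}-\gamma\beta(Ax^{k+1}+By^{k+1}-b).
\end{aligned}$$

Increase $k$ by one and return to Step 1.

This is the method of [4], with the bound $\rho_k\le\rho$ in place of the summability assumption. Positivity in Step 1 is needed for $d_\phi$ to be defined, and it holds for all small $\rho_k$. In general it makes $\rho_k$ depend on the iterates.

Write

$$\xi^k=\bar w^k-w^{k+1}=(\xi_x,\xi_y,\xi_\lambda),\quad \pi^k=Ax^{k+1}+By^{k+1}-b,\quad P_k=r_1|\xi_x|^2+r_2|\xi_y|^2,$$

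and let $\tilde w^k=(x^{k+1},y^{k+1},\tilde\lambda^k)$, where $\tilde\lambda^k=\bar\lambda^k-\beta(\pi^k+B\xi_y)$.

**Lemma 3.2.** *We have $|\pi^k|+\sqrt{P_k}+\|\tilde w^k-w^{k+1}\|=O(\|\xi^k\|)$, and*

$$\theta(u)-\theta(u^{k+1})+(w-\tilde w^k)^\top\big(F(w)-H\xi^k\big)\ge-\tfrac\mu2P_k,\quad\forall w\in\mathscr W,\tag{3.1}$$

$$2\langle\xi^k,w^{k+1}-p\rangle+2\langle f,p-\tilde w^k\rangle\ge(\tau-1)\|\xi^k\|^2,\quad\forall(p,f)\in\operatorname{gph}T.\tag{3.2}$$

*Proof.* The multiplier updates give $\xi_\lambda=(\alpha+\gamma)\beta\pi^k+\alpha\beta B\xi_y$. Hence

$$\begin{aligned}
H\xi^k&=\Big(\tfrac{1+\mu}2r_1\xi_x,\ \tfrac{1+\mu}2r_2\xi_y+\beta B^\top\big((1-\alpha)B\xi_y-\alpha\pi^k\big),\ \pi^k\Big),\\
\|\xi^k\|^2&=\tfrac{1+\mu}2P_k+(1-\alpha)\beta|B\xi_y|^2+(\alpha+\gamma)\beta|\pi^k|^2,\\
\lambda^{k+1}-\tilde\lambda^k&=\beta\big((1-\alpha-\gamma)\pi^k+(1-\alpha)B\xi_y\big).
\end{aligned}$$

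This proves the first assertion. Apply Lemma 2.1 to both subproblems, noting that

$$\lambda^{k+\frac12}-\beta\pi^k=\tilde\lambda^k+\beta\big((1-\alpha)B\xi_y-\alpha\pi^k\big).$$

The sum of the two inequalities is (3.1) with $F(\tilde w^k)$ in place of $F(w)$. The two forms agree because the linear part of $F$ is skew.

For $(p,f)\in\operatorname{gph}T$, (3.1) and the subgradient inequality give $\langle f-\xi^k,p-\tilde w^k\rangle\ge-\mu P_k/2$. To obtain (3.2), it remains to check that $(1-\tau)\|\xi^k\|^2+2\langle\xi^k,w^{k+1}-\tilde w^k\rangle-\mu P_k\ge0$. This expression equals

$$\tfrac{1-\mu-\tau(1+\mu)}2P_k+\beta\Big[(1-\tau)(1-\alpha)|B\xi_y|^2+2(1-\alpha)(\pi^k)^\top B\xi_y+\big(2-(1+\tau)(\alpha+\gamma)\big)|\pi^k|^2\Big].$$

The first coefficient is nonnegative. The form in brackets has a positive first entry and determinant $(1-\alpha)\big((\alpha+\gamma)\tau^2-2\tau+1-\gamma\big)\ge0$. □

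**Lemma 3.3.** *For every run of Algorithm 3.1 there is an admissible sequence for (2.3) such that $\|w^k-z^k\|+\|w^k-w^{k-1}\|+\|\xi^k\|=O(e_k)$.*

*Proof.* Put $\Delta_k=w^k-w^{k-1}$, so that $\xi^k=\rho_k\Delta_k-\Delta_{k+1}$. Define

$$h_k=1+\rho_{k+1}+\rho_{k+1}\rho_{k+2}+\cdots\in\big[1,\tfrac1{1-\rho}\big],\qquad z^k=w^k+\rho_kh_k\Delta_k,\qquad\tilde z^k=\tilde w^k .$$

Since $h_k=1+\rho_{k+1}h_{k+1}$, we have $z^{k+1}=w^k+h_k\Delta_{k+1}=z^k-h_k\xi^k$. Expanding the squares gives

$$\|z^k-p\|^2-\|z^{k+1}-p\|^2=h_k\Big[2\langle\xi^k,w^{k+1}-p\rangle+\|\xi^k\|^2+(h_k-1)\big(\rho_k^2\|\Delta_k\|^2-\|\Delta_{k+1}\|^2\big)\Big].$$

We use (3.2), the inequality $\|\xi^k\|^2\ge(1-\rho_k)(\|\Delta_{k+1}\|^2-\rho_k\|\Delta_k\|^2)$, and the bound $h_k\rho_k(1-\rho_k)\le\rho$, which holds because $\rho\le1/2$. They yield

$$\|z^k-p\|^2-\|z^{k+1}-p\|^2+2h_k\langle f,p-\tilde z^k\rangle\ge(\tau\rho+2c)\|\Delta_{k+1}\|^2-\tau\rho\|\Delta_k\|^2,$$

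where $2c=\tau(1-2\rho)-\rho/(1-\rho)$. Here $c>0$, since $\tau(1-2\rho)(1-\rho)>\tau(1-3\rho)=\rho$.

With $V_k=(\tau\rho+c)\|\Delta_k\|^2$, the right side equals $V_{k+1}-V_k+c(\|\Delta_k\|^2+\|\Delta_{k+1}\|^2)$. By Lemma 3.2, $e_k^2=O(\|\Delta_k\|^2+\|\Delta_{k+1}\|^2)$, so (1.2) holds for a small $\sigma$. The stated bounds follow from the definition of $e_k$. □

**Remark 3.4.** Many other methods are admissible. Suppose that $z^{k+1}=z^k-h_kf^k$, where $\langle f^k-f,\tilde z^k-p\rangle\ge-\varepsilon_k$ for all $(p,f)\in\operatorname{gph}T$ and $\varepsilon_k\geq0$. Then

$$\|z^k-p\|^2-\|z^{k+1}-p\|^2+2h_k\langle f,p-\tilde z^k\rangle\ge\|z^k-\tilde z^k\|^2-\|z^{k+1}-\tilde z^k\|^2-2h_k\varepsilon_k .$$

- The HPE method [7] requires $\|z^{k+1}-\tilde z^k\|^2+2h_k\varepsilon_k\le\varsigma^2\|z^k-\tilde z^k\|^2$ for a fixed $\varsigma\in[0,1)$. It is therefore admissible with $V_k=0$ whenever $h_k$ is bounded above and away from zero. It contains Korpelevich's extragradient method and Tseng's forward-backward-forward method [7, 8].
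- Let $T=T_1+T_2$, with $T_1$ maximal monotone and $T_2$ monotone and $L$-Lipschitz. The forward-reflected-backward method [22] is $x^{k+1}=(I+hT_1)^{-1}(x^k-2hT_2x^k+hT_2x^{k-1})$ with $0<2hL<1$. Take $z^k=x^k-h(T_2x^k-T_2x^{k-1})$, $\tilde z^k=x^{k+1}$, $\varepsilon_k=0$ and $V_k=\|z^k-x^k\|^2$. Admissibility follows from $\|z^{k+1}-\tilde z^k\|^2=V_{k+1}\le2h^2L^2(\|z^k-\tilde z^k\|^2+V_k)$.

## 4. Rotations of a definable operator

In this section, $T$ is any definable maximal monotone operator on $\mathbb R^n$. For an orbit, write $D_j(s)=p_{j+s}+p_{j-s}-2p_j$. The first lemma says that an orbit which makes little progress must dissipate or turn by a definite amount at some scale.

**Lemma 4.1.** *There is $\epsilon_0\in(0,1)$, depending only on $n$, with the following property. Let $S$ be dyadic, $j\ge S$, $\|g_0\|\le v$, $\|g_j\|>v/2$ and $\|p_j-p_{j+S}\|\le Sv/4$. Then, for some dyadic $s\le S$, one of the following inequalities fails:*

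$$q(p_j,p_{j\pm s})\le\epsilon_0sv^2,\qquad\|D_j(s)\|\le\epsilon_0sv,\qquad\|D_{j+s}(s)\|\le\epsilon_0sv.\tag{4.1}$$

*Proof.* Suppose that all of them hold. For $2^i\le S$, put $\bar g_i=(p_j-p_{j+2^i})/(2^iv)$. The first of these vectors has norm greater than $1/2$, and the last has norm at most $1/4$. Also,

$$\|\bar g_{i+1}-\bar g_i\|=\frac{\|D_{j+2^i}(2^i)\|}{2^{i+1}v}\le\frac{\epsilon_0}2.$$

Let $s=2^l\le S$ and $r\ge0$. From $q(p_{j+r},p_{j\pm s})\ge0$, $\|p_{j+r}-p_j\|\le rv$ and (4.1), we get

$$\langle g_j-g_{j+r},\,p_j-p_{j\pm s}\rangle\le(\epsilon_0s+2r)v^2 .$$

Now $p_j-p_{j+s}=sv\bar g_l$ and $p_j-p_{j-s}=-sv\bar g_l-D_j(s)$. Hence $|\langle g_j-g_{j+r},\bar g_l\rangle|\le(3\epsilon_0+2r/s)v$. Averaging over $0\le r<2^i$ gives

$$|\langle\bar g_0-\bar g_i,\bar g_l\rangle|\le3\epsilon_0+2^{i-l}.\tag{4.2}$$

Let $\kappa=1/(8n+8)$ and $\epsilon_0\le\kappa/2$. For $0\le m\le2n+1$, let $i_m$ be the first index with $\|\bar g_{i_m}\|\le\frac12-m\kappa$. Then $\|\bar g_{i_m}-\bar g_{i_{m+1}}\|\ge\kappa/2$, and so $i_{m+1}-i_m\ge\kappa/\epsilon_0$.

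The $n+1$ vectors $\bar g_{i_{2m}}-\bar g_{i_{2m+1}}$, $0\le m\le n$, have norms at least $\kappa/2$. By (4.2), their mutual inner products are at most $4(3\epsilon_0+2^{-\kappa/\epsilon_0})$ in absolute value. For small $\epsilon_0$, their Gram matrix is strictly diagonally dominant, which is impossible in $\mathbb R^n$. □

Fix $\vartheta=\epsilon_0^2/8$. For $s\ge1$ and $v,\ell>0$, we call $(a_0,a_1,a_2)$ a *triangle of type $(s,v,\ell)$* if

$$\|Ga_i\|\le v,\qquad\|a_i-a_0\|\le sv,\qquad\Omega:=\langle a_1+a_2-2a_0,\,Ga_2-Ga_1\rangle\ge\vartheta sv^2,\tag{4.3}$$

$$Q:=\sum_{i<j}q(a_i,a_j)\le s^2v^3/\ell.\tag{4.4}$$

Informally, it records a rotation with time scale $s$ and speed $v$ that can persist over a path of length $\ell$. Its *base* is $a_0$, and its *shape* is the bounded vector

$$\omega=\Big(\frac{a_1-a_0}{sv},\frac{a_2-a_0}{sv},\frac{Ga_0}v,\frac{Ga_1}v,\frac{Ga_2}v\Big).$$

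Triangles form a definable family. By (4.3), $\|Ga_2-Ga_1\|\ge\vartheta v/2$, so (2.1) and (4.4) give

$$\ell\le4\vartheta^{-2}s^2v.\tag{4.5}$$

The next lemma shows that the time scale of a rotation cannot change unless its shape or its position changes.

**Lemma 4.2.** *For each $M\ge1$ there is $K=K(M)\geq1$ with the following property. Suppose that for every $s\in[s_0,2s_0]$ we are given a triangle of type $(s,v(s),\ell(s))$ with $\ell(s)\ge Ksv(s)$. If $\operatorname{Var}\log v\le M$ and $\operatorname{Var}\omega\le1/K$, then $\inf\ell\le K\operatorname{Var}a_0$.*

*Proof.* Implied constants in this proof do not depend on $K$, and we take $K\ge e^{2M}$. Put $\ell_0=\inf\ell$ and $r=s_0v(s_0)$. Then $e^{-M}r\le sv(s)\le2e^Mr$ and $\ell_0\ge Ke^{-M}r$.

Suppose that $\operatorname{Var}a_0<\ell_0/K$. Divide the interval into

$$N=\big\lceil\ell_0/(r\sqrt K)\big\rceil\le2\ell_0/(r\sqrt K)$$

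equal parts. On one part $[s,s']$, the variations of $\log v$, $\omega$ and $a_0$ are at most $3M/N$, $3/(KN)$ and $3\ell_0/(KN)$, respectively. Primes will denote values at $s'$. Then

$$\|a_i'-a_i\|=O\big(\ell_0/(KN)\big),\qquad\|Ga_i'-Ga_i\|=O(v/N).$$

Put $\Delta=rv/(N\sqrt K)$. The product of these two bounds is $O(\Delta)$. Also, $Q$ and $Q'$ are $O(r^2v/\ell_0)=O(\Delta)$.

On $\mathbb R^n\times\mathbb R^n$, consider the quadratic form $[(a,g)]=\langle a,g\rangle$ and its symmetric bilinear form $[\cdot,\cdot]$. Let $X_i=(a_i,Ga_i)$, $W_i=X_i'-X_i$ and $b_{ij}=[W_i,X_i-X_j]$. We know that $[W_i,W_j]$, $[X_i-X_j]$ and $[X_i'-X_j']$ are $O(\Delta)$. By monotonicity of $G$ and by expansion,

$$0\le[X_i'-X_j]=2b_{ij}+O(\Delta),\qquad[X_i'-X_j']=2(b_{ij}+b_{ji})+O(\Delta).$$

Thus $b_{ij}=O(\Delta)$, and the quadratic form is $O(\Delta)$ on every difference of two of the six points $X_i,X_i'$. By polarization, the bilinear form is $O(\Delta)$ on every pair of such differences.

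Let $U=X_1+X_2-2X_0$. The bound on the change of shape gives

$$O(\Delta)=2\Big[\frac v{v'}U'-U,\ X_2-X_1\Big]=\Big(\frac{s'}s-1\Big)\Omega+O\Big(\frac{rv}{KN}\Big).$$

Since $s'/s-1\ge1/(2N)$ and $\Omega\ge\vartheta e^{-M}rv$, we obtain $\sqrt K=O(1)$. This is false for large $K$. □

**Lemma 4.3.** *For each $K\ge1$ there is $C_K$ with the following property. Let $R\ge v$, and suppose that an orbit satisfies $v/2<\|g_j\|\le v$ and $\|p_j-p_0\|\le R$ for $0\le j<t$. If $tv>C_KR$, then three of its points form a triangle of type $(s,v,KR)$ with $sv\le32R$. The base has an index less than $t$, and the other two indices differ from it by at most $s$.*

*Proof.* Let $K_0=K(1)$. We may assume that $K\ge32K_0$. We suppose that there is no such triangle and prove that $tv=O(R)$, with constants depending only on $T$ and $K$. Let $S$ be dyadic with $8R\le Sv<16R$.

For $1\le s\le32R/v$, let $\ell(s)$ be the supremum of those $\ell\in[K_0sv,KR]$ for which some triangle of type $(s,v,\ell)$ has its base in $\mathbb B(p_0,R)$. If there is none, put $\ell(s)=K_0sv$. Write $\ell_s=\inf_{[s,2s]}\ell$. We claim that

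$$\sum_{s\le S,\ s\text{ dyadic}}\ell_s=O(R).\tag{4.6}$$

Intervals $[s,2s]$ that contain a point with no triangle contribute at most $4K_0Sv$. Wherever triangles exist, choose one definably whose third parameter is at least $\max\{\ell(s)/2,K_0sv\}$. By (D3), the shapes have total variation $O(1)$ and the bases have total variation $O(R)$, uniformly in $p_0,v,R$. Thus $\operatorname{Var}\omega>1/K_0$ on only $O(1)$ intervals, each of which contributes at most $KR$. On the other intervals, Lemma 4.2 gives $\ell_s\le2K_0\operatorname{Var}a_0$. This proves (4.6).

For dyadic $s\le S$, let $N_s$ be the number of $j\in[s,t)$ with $\|D_j(s)\|>\epsilon_0sv$. For such $j$ and for $0\le i<s$, let $\Omega_{j,i}$ and $Q_{j,i}$ be the values of $\Omega$ and $Q$ for the triple $(p_j,p_{j+i},p_{j-i-1})$. Direct expansion gives

$$\|D_j(i+1)\|^2-\|D_j(i)\|^2=2\Omega_{j,i}+\|g_{j+i}\|^2-\|g_{j-i-1}\|^2\le2\Omega_{j,i}.$$

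So $\sum_i\Omega_{j,i}\ge\epsilon_0^2s^2v^2/2$, while each term is at most $4sv^2$. Hence at least $\epsilon_0^2s/16$ indices $i$ satisfy $\Omega_{j,i}\ge\epsilon_0^2sv^2/4$.

The corresponding triples satisfy (4.3) at every scale $s'\in[s,2s]$. They also satisfy $Q_{j,i}\ge s'^2v^3/\ell(s')$. This follows from the definition of $\ell(s')$ if $\ell(s')<KR$, and from our supposition if $\ell(s')=KR$. Therefore $Q_{j,i}\ge s^2v^3/\ell_s$. On the other hand, (2.2) gives $\sum_{j,i}Q_{j,i}\le6s^3v^2$. It follows that

$$N_s\le96\,\epsilon_0^{-2}\ell_s/v .$$

Lemma 4.1 applies to every $j\in[S,t-S)$. By (2.2), the first condition of (4.1) fails at scale $s$ for at most $2s/\epsilon_0$ indices. Using (4.6), we conclude that

$$t\le2S+4S/\epsilon_0+2\sum_sN_s=O(R/v).\qquad\square$$

We now show that persistent rotations near a given point occupy few time scales.

**Lemma 4.4.** *For each $\eta>0$ there are $K,C\geq1$ with the following property. Given $a\in\mathbb R^n$, $v_0>0$ and $N\ge1$, let $\Sigma$ be the set of $s\ge1$ for which there is a triangle of some type $(s,v,\ell)$ with*

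$$v,\ell\in[v_0,Nv_0],\qquad\ell\ge K\max\{sv,\|a_0-a\|\}.$$

*Then $\Sigma$ is a union of at most $C$ points and intervals, and $\int_\Sigma ds/s\le\eta\log N+C$.*

*Proof.* Regard $a,v_0,N$ and also $K$ as parameters, and choose the triangles definably. Put $\zeta=K(a_0-a)/\ell$, so that $\|\zeta\|\le1$. By (D3), there is $D$, independent of all the parameters, such that $\Sigma$ has at most $D$ components and

$$\operatorname{Var}\log v+\operatorname{Var}\log\ell\le D\log N,\qquad\operatorname{Var}\omega+\operatorname{Var}\zeta\le D .$$

Let $M=\max\{1,D/\eta\}$, and fix $K>(1+M)e^MK(M)$.

Suppose that, on an interval $[2^i,2^{i+1}]\subset\Sigma$, the first sum of variations is at most $M$ and the second is at most $1/K(M)$. On this interval,

$$\operatorname{Var}a_0=K^{-1}\operatorname{Var}(\ell\zeta)\le K^{-1}(1+M)e^M\inf\ell,$$

which contradicts Lemma 4.2. So $\Sigma$ contains at most $\eta\log N+DK(M)$ intervals of the form $[2^i,2^{i+1}]$. It meets at most $4D$ others, and the assertion follows. □

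For a ball $\mathbb B$ centered at a zero of $T$, let $t(\mathbb B,v)$ be the largest number of steps with norm in $(v/2,v]$ in an orbit starting in $\mathbb B$. Such a ball is invariant under $J$, and $t(\mathbb B,v)$ is finite by (2.1). These steps are consecutive, so we may assume that they come first.

**Lemma 4.5.** *Let $z^*\in Z$ and $\varrho>0$. Then*

(1) $\sum_{j\ge0}2^{-j}\,t(\mathbb B(z^*,\varrho),2^{-j})<\infty$;

(2) *for rational $\nu\in(0,1)$, $t(\mathbb B(z^*,\varrho v^\nu),v)=O(v^{\nu-1})$ as $v\to0$.*

*Proof.* (1) Let $K_1=K(4)$. Let $\chi(v)$ be the supremum of $\ell$ over all triangles of type $(s,v,\ell)$, with any $s\geq1$, that have their base in $\mathbb B(z^*,\varrho)$ and satisfy $K_1sv\le\ell\le64K_1\varrho$. Put $\chi(v)=0$ if there is none. We first show that

$$\sum_j\chi(2^{-j})<\infty.\tag{4.7}$$

This is clear if $\chi(v)\le\sqrt v$ for all small $v$. Otherwise, by definability, $\chi(v)>\sqrt v$ for all small $v$. Choose triangles definably with $\ell\ge\chi(v)/2$. By (4.5), $v^{1/5}s(v)\to\infty$ as $v\to0$, so this function is continuous and decreasing near $0$.

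We can therefore use $s$ as the parameter. Then $v$ decreases in $s$ and $v(2s)\ge v(s)/32$, so $\operatorname{Var}\log v\le4$ on $[s,2s]$. The shapes and bases have finite total variation, and $\ell$ is eventually monotone. Lemma 4.2 now shows that $\ell$ is eventually nonincreasing in $s$ and that its values at dyadic $s$ are summable. Since $s(2^{-j})\ge2^{j/5}$ for large $j$, (4.7) follows.

Apply Lemma 2.2 to $\varphi=\|G\cdot\|$ on $\mathbb B(z^*,\varrho+1)$, and extend $\psi$ by a constant. Fix $\kappa\le\min\{1/2,\,1/(2C_{32K_1})\}$ with $1/\kappa$ dyadic. Let $v$ be small, and consider an orbit in $\mathbb B(z^*,\varrho)$ whose first $t\geq1$ steps have norms in $(v/2,v]$. Let $p'$ minimize

$$p\mapsto\psi(\max\{\varphi(p),\kappa v\})+\tfrac12\|p-p_0\|.$$

Comparison with $p_0$ gives $\varphi(p')\le v$ and $\|p'-p_0\|\le d(v):=2(\psi(v)-\psi(\kappa v))\le1$. If $\varphi(p')>\kappa v$, optimality would give $\psi'(\varphi(p'))\operatorname{dist}(0,\partial\varphi(p'))\le1/2$, contrary to Lemma 2.2. So $\|Gp'\|\le\kappa v$. Comparing the orbits of $p_0$ and $p'$, we get $\|p_j-p_0\|\le2d(v)+j\kappa v$.

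Lemma 4.3 thus applies with $K=32K_1$ and

$$R=\min\{2\varrho,\ 2d(v)+\kappa tv+\chi(v)+v\}.$$

For small $v$ we have $R>\chi(v)$, so the triangle in that lemma cannot exist. Hence $tv\le C_{32K_1}R$, which gives

$$tv\le2C_{32K_1}\big(2d(v)+\chi(v)+v\big).$$

The series $\sum_jd(2^{-j})$ telescopes, and (1) follows from (4.7).

(2) Take $K$ from Lemma 4.4 for some $\eta<(1-\nu)/2$, and put $R=2\varrho v^\nu$. Suppose that (2) fails. By Lemma 4.3, for arbitrarily small $v$ there is a triangle of type $(s,v,32KR)$ with $sv\le32R$ and $\|a_0-z^*\|\le R$.

By definability, such triangles exist for all $v$ in an interval $(0,v_2]$, and we may take $s(v)$ continuous and $v\le 32KR\le1$ there. By (4.5), $s(v)\ge cv^{-(1-\nu)/2}$ for some $c>0$. With $a=z^*$, $v_0=1/N$ and $N$ large, the set $\Sigma$ then contains $[s(v_2),cN^{(1-\nu)/2}]$. This contradicts Lemma 4.4 as $N\to\infty$. □

## 5. The convergence rate of the method

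We first compare an admissible sequence with the orbits that start on it. This step does not use definability.

**Lemma 5.1.** *There is $C_0\ge1$, depending only on $\sigma$, such that every admissible sequence satisfies $\|Gz^k\|\le C_0e_k$. Moreover, let $m>k$, $p_j=J^jz^k$ and $j_m=\lceil h_k+\dots+h_{m-1}\rceil$. Then*

$$\|z^m-p_{j_m}\|^2+\sum_{i=k}^{m-1}e_i^2\le C_0\min\Big\{e_k^2+\sum_{j<j_m}\|Gp_j\|^2,\ (m-k)e_k^2\Big\}.\tag{5.1}$$

*Proof.* Take $p=J\tilde z^k$ and $f=G\tilde z^k$ in (1.2). This gives $2h_k\|f\|^2\le2e_k(e_k+\|f\|)+e_k^2$. Hence $\|Gz^k\|\le\|f\|+e_k=O(e_k)$.

Let $t_k=0$ and $t_{i+1}=t_i+h_i$. Let $z(t)$ and $p(t)$ be the piecewise linear curves with $z(t_i)=z^i$ and $p(j)=p_j$. For noninteger $t$, put $\hat p=p_{\lceil t\rceil}$ and $f=-\dot p(t)$. Then $f\in T(\hat p)$ and $\|\hat p-p(t)\|\le\|f\|$.

On $[t_i,t_{i+1}]$, put $g=(z^i-z^{i+1})/h_i$ and $\bar z=(z^i+z^{i+1})/2$. For almost every $t$ in this interval,

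$$\frac d{dt}\|z(t)-p(t)\|^2=\Big[-2\langle g,\bar z-\hat p\rangle+2\langle f,\tilde z^i-\hat p\rangle\Big]-2\langle g,z(t)-\bar z\rangle+O\big(e_i\|f\|+\|f\|^2\big).$$

By (1.2), the bracket is at most $(V_i-V_{i+1}-\sigma e_i^2)/h_i$. The next term has integral zero. Integrating, using Young's inequality and summing over $i$, we obtain

$$\|z^m-p(t_m)\|^2+\frac\sigma2\sum_{i=k}^{m-1}e_i^2\le V_k+O\Big(\sum_{j<j_m}\|Gp_j\|^2\Big).$$

Since $V_k\le e_k^2$ and $\|p(t_m)-p_{j_m}\|\le\|Gp_0\|$, this gives the first bound. The second follows from $\|Gp_j\|\le\|Gz^k\|=O(e_k)$ and $j_m=O(m-k)$. □

Inequality (5.1) still allows $e_m$ to exceed $e_k$ by a factor of order $\sqrt{m-k}$. The next theorem excludes every polynomial factor.

**Theorem 5.2.** *Let $T$ be definable and maximal monotone on $\mathbb R^n$, and let $\delta>0$. There is $C_\delta$, depending only on $T,\sigma,\delta$, such that every admissible sequence satisfies*

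$$e_m\le C_\delta(m-k+1)^\delta e_k,\qquad 0\le k\le m .$$

*Proof.* Put $L=m-k+1$. By (5.1), we may assume that $L$ is large and $0<e_k\le e_m$. For dyadic $t\le L$, let

$$E(t)=\Big(\frac1t\sum_{m-t<i\le m}e_i^2\Big)^{1/2},\qquad\text{so that}\qquad L^{-1/2}e_m\le E(t)\le(C_0L/t)^{1/2}e_k.\tag{5.2}$$

Take $K$ from Lemma 4.4 for $\eta=\delta/8$. Let $\Sigma$ be the set in that lemma for $a=z^m$, $v_0=L^{-2}e_m$ and $N=L^4$. We shall fix a small $\epsilon\in(0,1)$, depending only on $T,\sigma,K$, and then a dyadic $\Lambda\ge4$ with $\Lambda^{\delta/2}\ge1/\epsilon$. Call a dyadic $t\le L/\Lambda$ a *peak* if

$$E(2t)\le E(t)\quad\text{and}\quad E(\Lambda t)\le\epsilon E(t).$$

*Step 1: every sufficiently large peak $t$ gives some $s\in\Sigma$ of order $\sqrt t$.* In this step, $c$ and $C$ are positive constants that depend only on $\sigma$ and $n$, and "large $t$" means $t\ge t_0(\sigma,n,\epsilon,\Lambda)$. Write $E=E(t)$. By the definition of a peak, there are indices

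$$m-\Lambda t<k_0\le m-2t<k_1\le m-t\qquad\text{with}\qquad e_{k_0}\le2\epsilon E,\quad e_{k_1}\le E .$$

The orbit of $z^{k_0}$ has steps of norm at most $C\epsilon E$. By (5.1), the points $z^{k_1}$ and $z^m$ lie within $d=C\sqrt{\Lambda t}\,E$ of two points of this orbit whose indices differ by at most $Ct$. Let $p_j=J^jz^{k_1}$. Since $J$ is nonexpansive,

$$\|p_i-p_j\|\le2d+C\epsilon E|i-j|,\qquad\|p_j-z^m\|\le2d+C\epsilon E(j+t).\tag{5.3}$$

For large $t$, the points $p_0,\dots,p_t$ therefore lie in $\mathbb B(z^m,R/2)$, where $R=C\epsilon tE$.

Applying (5.1) from $k_1$ to $m+1$ gives

$$tE^2\le C_0\Big(E^2+\sum_{j<Ct}\|Gp_j\|^2\Big).$$

The norms $\|Gp_j\|$ are nonincreasing and at most $C_0E$. For large $t$, it follows that $\|Gp_j\|\ge cE$ for $j\le ct$. The interval $[cE,C_0E]$ is covered by a bounded number of intervals $(v/2,v]$. After decreasing $c$, we find $v\in[cE,C_0E]$ and at least $ct$ consecutive steps, among the first $t$, with norms in $(v/2,v]$.

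Choose $\epsilon$ so small that $c^2tE>C_{32K}R$. For large $t$ we also have $R\ge v$. Lemma 4.3 gives a triangle on this orbit, of type $(s,v,\ell)$, with

$$\ell=32KR\ge K\max\{sv,\|a_0-z^m\|\}.$$

By (5.2), $v$ and $\ell$ lie in $[L^{-2}e_m,L^2e_m]$ when $L$ is large. So $s\in\Sigma$.

By (4.5), $s^2\ge c\epsilon t$. By (4.3) and (5.3), $\vartheta sv\le4(2d+C\epsilon Es)$. If $\epsilon$ is small enough, this gives $s\le C\sqrt{\Lambda t}$. Thus

$$c\epsilon t\le s^2\le C\Lambda t.\tag{5.4}$$

*Step 2: counting the peaks.* Implied constants may now depend on $T,\sigma,\delta$. Let $\Lambda^I\le L<\Lambda^{I+1}$, and put

$$E_i=\max\{E(t):\Lambda^i\le t\le L,\ t\text{ dyadic}\}.$$

Then $e_m\le E_0$, and $E_{I-1}=O(e_k)$ by (5.2). Since $tE(t)^2$ is nondecreasing, $E_i\le\sqrt\Lambda\,E_{i+1}$.

Call an index $i\le I-2$ *bad* if $E_{i+1}<\epsilon E_i$. For a bad $i$, the maximum defining $E_i$ is attained at some $t\in[\Lambda^i,\Lambda^{i+1})$, and this $t$ is a peak. By (5.4), for all but $O(1)$ bad indices, the interval $[i\log\Lambda,(i+1)\log\Lambda)$ lies within distance $O(1)$ of the set $2\log\Sigma$.

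By Lemma 4.4, this set has $O(1)$ components and measure at most $2\eta\log N+O(1)=\delta\log L+O(1)$. The number $n_b$ of bad indices therefore satisfies $n_b\log\Lambda\le\delta\log L+O(1)$. Also, $\epsilon^{-I}\le\Lambda^{I\delta/2}\le L^{\delta/2}$. Hence

$$e_m\le\epsilon^{-I}\Lambda^{n_b/2}E_{I-1}=O(L^\delta e_k).\qquad\square$$

We can now prove the main result.

**Theorem 5.3.** *Let $T$ be a definable maximal monotone operator on $\mathbb R^n$ with $Z\ne\emptyset$. Every admissible sequence has the following properties.*

(i) *$\sum_ke_k<\infty$. In particular, $\{z^k\}$ has finite length and converges to some $z^\infty\in Z$, and $\min_{i\le k}e_i=o(1/k)$.*

(ii) *$e_k=O(k^{-1+\delta})$ for every $\delta>0$.*

(iii) *Suppose that $\operatorname{dist}(z,Z)\le C\|Gz\|^\nu$ near $z^\infty$, for some $C$ and some rational $\nu\in(0,1)$. Then, for every $\delta>0$,*

$$\|z^k-z^\infty\|\le\sum_{i\ge k}e_i=O\big(k^{-\nu/(1-\nu)}\big),\qquad e_k=O\big(k^{-1/(1-\nu)+\delta}\big).$$

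(iv) *If $T$ is semialgebraic, then $e_k=O(k^{-1-\eta})$ for some $\eta>0$.*

*Proof.* Take $p=z^*\in Z$ and $f=0$ in (1.2). Then $\|z^k-z^*\|^2+V_k$ is nonincreasing and $\sum e_k^2<\infty$. So the sequence stays in a ball $\mathbb B$ centered at $z^*$. If some $e_k$ vanishes, then all later ones vanish by (5.1). We may thus assume that $e_k>0$ for all $k$.

Let $k_j$ be the first index with $C_0e_{k_j}\le2^{-j}$, and put $N_j=k_{j+1}-k_j$. Then $k_j\to\infty$. Fix a positive integer $b$. The orbit of $z^{k_j}$ has steps of norm at most $2^{-j}$. Let $n_j$ be the number of its steps of norm greater than $2^{-j-b}$. By (5.1),

$$C_0^{-2}4^{-j-1}N_j\le\sum_{k_j\le i<k_{j+1}}e_i^2\le C_14^{-j}\big(1+n_j+4^{-b}N_j\big),$$

where $C_1$ depends only on $\sigma$. Choose $b$ large enough to absorb the last term into the left side. With the Cauchy–Schwarz inequality, we obtain

$$N_j=O(1+n_j),\qquad\sum_{k_j\le i<k_{j+1}}e_i=O\big(2^{-j}(1+n_j)\big).\tag{5.5}$$

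Now $n_j\le\sum_{i=j}^{j+b-1}t(\mathbb B,2^{-i})$, so Lemma 4.5 (1) gives $\sum e_k<\infty$. The limit of $z^k$ lies in $Z$ because $\|Gz^k\|\le C_0e_k$. Moreover,

$$\min_{k/2\le i\le k}e_i\le\frac2k\sum_{i\ge k/2}e_i=o(1/k).$$

This proves (i). Applying Theorem 5.2 from the minimizing index to $k$ gives

$$e_k=O\Big(k^{-1+\delta}\sum_{i\ge k/2}e_i\Big),\tag{5.6}$$

which proves (ii).

For (iii), use the monotonicity of $\|z^i-z^*\|^2+V_i$ with $z^*$ the zero nearest to $z^k$. It yields

$$\|z^k-z^\infty\|\le2\operatorname{dist}(z^k,Z)+e_k=O(e_k^\nu).$$

So $\|z^{k_j}-z^\infty\|=O(2^{-j\nu})$, and Lemma 4.5 (2) gives $n_j=O(2^{j(1-\nu)})$. By (5.5), there is $C_2$ such that

$$k_j\le C_22^{j(1-\nu)},\qquad\sum_{i\ge k_j}e_i=O(2^{-j\nu}).$$

Given a large $k$, take the largest $j$ with $C_22^{j(1-\nu)}\le k$. This gives the first estimate of (iii), and (5.6) gives the second.

If $T$ is semialgebraic, then $\operatorname{dist}(\cdot,Z)$ and $\|G\cdot\|$ are continuous semialgebraic functions with the same zeros. By the Łojasiewicz inequality [11, Fact 2.9], on each ball the first is bounded by a constant times a positive power of the second. We may decrease the exponent to a rational $\nu\in(0,1)$. Then (iv) follows from (iii) with $\delta<\nu/(1-\nu)$. □

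By Remark 3.4, Theorem 5.3 applies to the HPE and forward-reflected-backward methods under the conditions stated there. For problem (1.1), it takes the following form.

**Theorem 5.4.** *Suppose that $\theta_1,\theta_2$ are definable in a common o-minimal structure and that the Lagrangian of (1.1) has a saddle point. Let $\theta^*$ be the optimal value, let $\{w^k\}$ be any run of Algorithm 3.1, and put*

$$\mathcal R_k=\|w^k-w^{k-1}\|+|Ax^k+By^k-b|+|\theta_1(x^k)+\theta_2(y^k)-\theta^*| .$$

(a) *The sequence $\{w^k\}$ converges to a saddle point, $\sum_k\mathcal R_k<\infty$, and $\min_{1\le i\le k}\mathcal R_i=o(1/k)$.*

(b) *$\mathcal R_k=O(k^{-1+\delta})$ for every $\delta>0$.*

(c) *If $\theta_1,\theta_2$ are semialgebraic, then $\mathcal R_k=O(k^{-1-\eta})$ for some $\eta>0$. In particular, $\mathcal R_k=o(1/k)$.*

*Proof.* By Lemmas 3.2 and 3.3 and Theorem 5.3, $w^k$ and $\tilde w^k$ converge to a saddle point $w^*$. The saddle point inequality and (3.1) with $w=w^*$ give

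$$(\lambda^*)^\top\pi^k\le\theta(u^{k+1})-\theta^*\le(\lambda^*)^\top\pi^k+\langle\tilde w^k-w^*,\xi^k\rangle+\tfrac\mu2P_k .$$

Also, $w^{k+1}-w^k=\rho_k(w^k-w^{k-1})-\xi^k$. Lemmas 3.2 and 3.3 now show that $\mathcal R_{k+1}=O(e_k)$. All the assertions follow from Theorem 5.3. □

**Remark 5.5.** The exponents in Theorem 5.3 (iii) are sharp, apart from $\delta$. Let $T(z)=\operatorname{sign}(z)|z|^{1/\nu}$ on $\mathbb R$, and let $z^{k+1}=\tilde z^k=Jz^k$ with $z^0>0$. This sequence is admissible, and the error bound holds with exponent $\nu$. Since

$$(z^{k+1})^{1-1/\nu}-(z^k)^{1-1/\nu}\to\frac1\nu-1,$$

$z^k$ has exact order $k^{-\nu/(1-\nu)}$ and $e_k$ has exact order $k^{-1/(1-\nu)}$. Letting $\nu\to0$ shows that no single $\eta>0$ works in (iv) for all semialgebraic operators.

## 6. The conclusion

We showed that the one-step inequality (1.2) forces finite length on every solvable definable monotone inclusion in finite dimension, and a last-iterate residual $o(1/k)$ on every semialgebraic one. No nonexpansiveness of the iteration and no monotonicity of its residual is needed. For the inertial PRSM with SQP regularization and $\rho_k\le\rho$, this replaces a best-iterate rate $o(1/\sqrt k)$ by a last-iterate rate $o(1/k)$ on semialgebraic programs with a saddle point, without averaging or anchoring. The constants are not explicit, and we do not know whether Theorem 5.2 remains true with $\delta=0$.
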